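# Two-way Communication with Adaptive Data Acquisition: A Short Proof for Finite Alphabets and Bounded Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmadi and Simeone determined the rate-distortion-cost region of a two-way link in which one node acquires side information through costly, adaptive actions. This paper gives a short, self-contained proof of their theorem for finite alphabets and finite distortion metrics, with slightly smaller cardinality bounds. The converse rests on one observation: if each measurement overwrites the source symbol it measures, the successive states form a Markov chain. Both rate bounds are then telescoping sums. Achievability follows from three uses of a sampling lemma, whose proof compares two volumes. The converse also covers the infinite-valued metrics allowed in the original statement. For these, the achievability claim is false under expected distortion, and it is shown to hold when distortion is measured in probability. The indirect and robust regions, under the same finiteness assumptions, follow by substitution.

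## I. Introduction

A node that reads a sensor or consults a data base pays for each access, so it benefits from being told which accesses matter. Ahmadi and Simeone [1] modeled this as one exchange of messages. Node 1 observes a source and sends a message. Node 2 uses the message, together with its earlier measurements, to choose how to measure each source symbol. It then replies, and both nodes form estimates. The main theorem of [1] gives the optimal trade-off among the two rates, the two distortions and the measurement cost.

This paper simplifies the proof of that theorem. No coding theorem, typicality lemma, graphical independence criterion or support lemma is assumed. The tools are elementary entropy identities, the weak law of large numbers, linear algebra and compactness.

### A. Related Work

The measurement model is the side information "vending machine" of Permuter and Weissman [2]. Its one-way version with adaptive actions was treated by Choudhuri and Mitra [3]. Two-way source coding without actions is due to Kaspi [4]; see also [5].

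The converse in [1] consists of two chains of entropy inequalities and five conditional independence relations, whose verification is left to d-separation in a Bayesian network. The cardinality bounds invoke the theorems of Carathéodory and Fenchel–Eggleston. Achievability is outlined, using layered codebooks and Wyner–Ziv binning [6], [7]. We are not aware of a later proof of the theorem.

Among later general tools, the shortest route to achievability that we know is the Poisson matching lemma of Li and Anantharam [8], extended to networks by Liu and Li [9]. These tools do not address the converse.

Several ingredients below are borrowed.

- The auxiliary variables are essentially those of [1], which follow [4], [5]. Making the action a function of the auxiliary variable appears in [2].
- Telescoping over mixed sequences is the idea behind the Csiszár sum identity [7], [10]. Such sequences also underlie direct-sum arguments in communication complexity [11].
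- Lemma 1 is a one-round form of the sampling protocol of Braverman and Rao [11], with the message attached to each sample as in [8].
- Lemma 2 is the basic-solution argument of linear programming.
- The failure of Wyner–Ziv formulas for infinite-valued metrics was shown by Chia and Chong [12]. The truncation argument in Sec. IV follows Ishwar [13].

### B. Contributions and Organization of the Paper

The main simplification is to view the mixed sequences as a single Markov process, which runs from the data of Node 1 to the data of Node 2. Its Markov property is immediate, even for adaptive actions, and it replaces all five relations in [1]. The two rate bounds are sums of entropy increments along this process.

For achievability, one lemma handles the action, the forward description and the reply. Its proof uses a ratio of volumes where [8] uses a Poisson process, the mapping theorem and the matching lemma. This gives up the sharp one-shot bounds of [8], which are not needed here.

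Sec. II gives the model. Sec. III states the theorem, proves achievability and deduces the indirect version. Sec. IV treats infinite-valued metrics, and Sec. V the case in which the side information may be absent. The converse and the cardinality bounds are in Appendix A. The whole proof of the main theorem is in Sec. III-A and Appendix A.

*Notation*: We write $X_i^j=(X_i,\dots,X_j)$, which is empty if $i>j$, and $X^j=X_1^j$. The set $\{1,\dots,\lfloor b\rfloor\}$ is denoted by $[1,b]$. Markov chains are written $X - Y - Z$. Logarithms are binary, and $0\cdot\infty=0$. A conditional pmf given an event of probability zero is chosen arbitrarily.

## II. System Model

All alphabets are finite, as the cardinality arguments of [1] presuppose. The system is specified by a source pmf $p(x)$, a vending machine $p(y|a,x)$, a finite cost $\Lambda(a)\ge0$, and metrics $d_j(x,a,y,\hat x_j)\in[0,\infty]$ for $j=1,2$. In [1] the metrics do not depend on $a$. Allowing this requires no extra work and is useful in Sec. III-B.

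**Definition 1.** A code of length $n$ and rates $(R_1,R_2)$ operates as follows.

1. Node 1 observes $X^n$, which is i.i.d. with pmf $p(x)$, and sends $M_1=g_1(X^n)\in[1,2^{nR_1}]$.
2. For $i=1,\dots,n$, Node 2 takes the action $A_i=\ell_i(M_1,Y^{i-1})$ and observes $Y_i$. Given $(X^n,Y^{i-1})$, the symbol $Y_i$ has pmf $p(\cdot|A_i,X_i)$.
3. Node 2 sends $M_2=g_2(M_1,Y^n)\in[1,2^{nR_2}]$.
4. The estimates are $\hat X_1^n=h_1(M_2,X^n)$ and $\hat X_2^n=h_2(M_1,Y^n)$.

**Definition 2.** Fix finite $D_1,D_2,\Gamma\ge0$. A pair $(R_1,R_2)$ is achievable if, for every $\epsilon>0$ and all large $n$, some code with these rates satisfies

$$
\frac1n\sum_{i=1}^n \mathrm E[d_j(X_i,A_i,Y_i,\hat X_{ji})]\le D_j+\epsilon\quad(j=1,2),
\qquad
\frac1n\sum_{i=1}^n \mathrm E[\Lambda(A_i)]\le\Gamma+\epsilon. \tag{1}
$$

The region $\mathcal R=\mathcal R(D_1,D_2,\Gamma)$ is the closure of the set of achievable pairs.

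## III. Rate-Distortion-Cost Region

Let $\mathcal R^*$ be the set of pairs $(R_1,R_2)$ such that

$$
R_1\ge I(X;A)+I(X;U|A,Y),\qquad R_2\ge I(Y;V|A,X,U) \tag{2}
$$

for some pmf on finite alphabets of the form

$$
p(x)\,p(a,u|x)\,p(y|a,x)\,p(v|a,u,y) \tag{3}
$$

and some functions $f_1,f_2$ with

$$
\mathrm E[d_1(X,A,Y,f_1(V,X))]\le D_1,\quad
\mathrm E[d_2(X,A,Y,f_2(U,Y))]\le D_2,\quad
\mathrm E[\Lambda(A)]\le\Gamma. \tag{4}
$$

**Proposition 1** (cf. [1, Proposition 1]). *If the metrics are finite, then $\mathcal R=\mathcal R^*$. For metrics with values in $[0,\infty]$, the inclusion $\mathcal R\subseteq\mathcal R^*$ holds. In both cases, $\mathcal R^*$ is unchanged by the restrictions*

$$
|\mathcal U|\le|\mathcal X||\mathcal A|+3,\qquad |\mathcal V|\le|\mathcal U||\mathcal Y|+1. \tag{5}
$$

*Remark 1.* The bounds in [1] are $|\mathcal X||\mathcal A|+4$ and $|\mathcal U||\mathcal Y||\mathcal A|+1$, and they follow from (5). The statement in [1] also asserts equality for infinite-valued metrics. That part is false in general, as shown in Sec. IV.

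The converse and (5) are proved in Appendix A. We turn to achievability.

### A. Achievability

**Lemma 1.** *Let $W - S - K$ be a Markov chain on finite alphabets, and let $R>I(S;W|K)$. A sender holds $S^n$ and a receiver holds $K^n$, where the pairs $(S_i,K_i)$ are i.i.d. with pmf $p(s,k)$. Using shared randomness independent of $(S^n,K^n)$, the sender can compute $W^n$ and a message $M\in[1,2^{nR}]$ such that:*

1. *the triples $(S_i,K_i,W_i)$ are exactly i.i.d. with pmf $p(s,k,w)$;*
2. *from $(M,K^n)$ and the shared randomness, the receiver guesses $W^n$ correctly with probability tending to $1$.*

*Proof.* Choose $\rho$ with $I(S;W|K)<\rho<R$, and put $L=\lfloor2^{nR}\rfloor$. The shared randomness is an infinite list of independent uniform points of $\mathcal W^n\times[1,L]\times(0,1)$. Volume means counting measure in the first two coordinates and length in the third. Given $(S^n,K^n)=(s^n,k^n)$, define

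$$
\mathcal B=\{(w^n,l,t): t<p(w^n|s^n)\},\qquad
\mathcal C_m=\{(w^n,l,t): l=m,\ t<2^{n\rho}p(w^n|k^n)\},
$$

where the conditional pmfs are products. The volume of $\mathcal B$ is $L$. Each $\mathcal C_m$ has positive volume at most $2^{n\rho}$.

The sender takes the first point $(W^n,M,\tau)$ of the list that lies in $\mathcal B$, and sends $M$. The receiver takes the first point that lies in $\mathcal C_M$, and outputs its first coordinate.

The sender's point is uniform on $\mathcal B$, even conditionally on its position and on the points before it. Hence $W^n$ has pmf $p(w^n|s^n)$, which proves the first claim. Hence also $M$ is independent of the earlier points. The receiver can choose a different point in only two ways.

*An earlier point lies in $\mathcal C_M$.* For fixed $m$, an earlier point lies in $\mathcal C_m$ exactly when the first point in $\mathcal B\cup\mathcal C_m$ falls outside $\mathcal B$. This has probability at most $\operatorname{vol}(\mathcal C_m)/\operatorname{vol}(\mathcal B)\le2^{n\rho}/L$, which tends to $0$. By independence, the same bound holds for $m=M$.

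*The sender's point is not in $\mathcal C_M$.* Then

$$
\frac1n\sum_{i=1}^n\log\frac{p(W_i|S_i)}{p(W_i|K_i)}>\rho .
$$

With $(S^n,K^n)$ random again, the summands are i.i.d. with mean $H(W|K)-H(W|S)=I(S;W|K)<\rho$. So this probability also tends to $0$. ∎

Now fix a pmf (3) and functions satisfying (4). Apply Lemma 1 three times, with independent lists.

| Step | Sender | $S$ | $K$ | $W$ | $I(S;W\mid K)$ |
|---|---|---|---|---|---|
| 1 | Node 1 | $X$ | constant | $A$ | $I(X;A)$ |
| 2 | Node 1 | $(X,A)$ | $(A,Y)$ | $U$ | $I(X;U\mid A,Y)$ |
| 3 | Node 2 | $(A,U,Y)$ | $(X,A,U)$ | $V$ | $I(Y;V\mid A,X,U)$ |

In each row, $W - S - K$ holds by (3). Node 1 computes the messages of Steps 1 and 2 from $X^n$ and the lists, and sends them together as $M_1$. Node 2 takes its guess of $A^n$ as the action sequence, observes $Y^n$, guesses $U^n$ and performs Step 3. The nodes then apply $f_1$ and $f_2$ symbol by symbol. Throughout, a node uses its guess in place of any sequence generated by the other node. Any rates that satisfy (2) strictly are sufficient.

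Call a run a *failure* if some guess is wrong, or if an empirical distortion or the empirical cost exceeds its target by more than $\epsilon$. Consider a reference run in which every guess, once made, is replaced by the true sequence. It coincides with the actual run up to the first wrong guess, so the two runs have the same failure probability.

In the reference run, the pair $(S,K)$ of each step contains all the variables generated so far, and is independent of that step's list. Applying Lemma 1 step by step shows that $(X^n,A^n,Y^n,U^n,V^n)$ is i.i.d. with pmf (3), and that all three guesses are right with probability tending to $1$. By (4) and the law of large numbers, the failure probability tends to $0$.

For large $n$ we can therefore fix the lists so that the failure probability is at most $\epsilon$. This gives a deterministic code. If $c$ bounds the metrics and the cost, the code satisfies (1) with $(1+c)\epsilon$ in place of $\epsilon$. Taking the closure gives $\mathcal R^*\subseteq\mathcal R$. ∎

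### B. Indirect Rate-Distortion-Cost Region

In the indirect model, the pairs $(X_i,Z_i)$ are i.i.d., and Node 1 encodes and decodes using $Z^n$ in place of $X^n$. The vending machine is $p(y|a,x,z)$, and the metrics are $d_j(x,y,z,\hat x_j)$.

**Proposition 2** (cf. [1, Proposition 2]). *For finite metrics, the indirect region consists of the pairs with*

$$
R_1\ge I(Z;A)+I(Z;U|A,Y),\qquad R_2\ge I(Y;V|A,Z,U)
$$

*for some pmf $p(x,z)p(a,u|z)p(y|a,x,z)p(v|a,u,y)$ with $\mathrm E[\Lambda(A)]\le\Gamma$, and some estimates $f_1(V,Z)$ and $f_2(U,Y)$ with expected distortions at most $D_1$ and $D_2$. The bounds (5) hold with $\mathcal Z$ in place of $\mathcal X$.*

*Proof.* Write $p(x|z)p(y|a,x,z)=p(y|a,z)p(x|z,a,y)$. Under any code, $a_i$ is determined by $(z^n,y^{i-1})$, and the joint pmf is

$$
\prod_{i=1}^n p(z_i)\,p(y_i|a_i,z_i)\,p(x_i|z_i,a_i,y_i).
$$

The estimates depend only on $(z^n,y^n)$. Summing out $x^n$ therefore gives the model of Sec. II, with source $p(z)$, vending machine $p(y|a,z)$ and metrics

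$$
\bar d_j(z,a,y,\hat x_j)=\sum_x p(x|z,a,y)\,d_j(x,y,z,\hat x_j). \tag{6}
$$

The same factorization shows that $d_j$ and $\bar d_j$ have equal means under the single-letter pmf. Now apply Proposition 1. ∎

## IV. Example

The following instance of the phenomenon in [12], [13] shows that the equality in Proposition 1 cannot be extended to all infinite-valued metrics.

Take a single action, $\Lambda=0$, $d_1=0$ and $D_1=D_2=\Gamma=0$. Let $X$ be a uniform bit. Let $Y$ be $X$ observed through a binary symmetric channel with crossover probability in $(0,1/2)$. Node 2 outputs $0$, $1$ or $*$. Its distortion is $0$ for the correct bit, $1$ for $*$, and $\infty$ for the wrong bit. The constant estimate $*$ has finite distortion, as [1] requires.

Choosing $U=X$ and $V$ constant shows that $(H(X|Y),0)\in\mathcal R^*$, where $H(X|Y)<1$.

Now take a code satisfying (1). Let $J(m)$ be the set of positions at which the sequences in $g_1^{-1}(m)$ do not all agree. Every pair $(x^n,y^n)$ has positive probability, so Node 2 must output $*$ throughout $J(M_1)$. Hence $\mathrm E|J(M_1)|\le n\epsilon$, and

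$$
n=H(X^n)\le H(M_1)+\mathrm E|J(M_1)|\le nR_1+n\epsilon .
$$

Thus $R_1\ge1$ on $\mathcal R$, and $\mathcal R\ne\mathcal R^*$.

*Remark 2.* The region equals $\mathcal R^*$ for all metrics with values in $[0,\infty]$ if the distortion constraints in (1) are replaced by

$$
\Pr\Big[\frac1n\sum_{i=1}^n d_j(X_i,A_i,Y_i,\hat X_{ji})>D_j+\epsilon\Big]\le\epsilon .
$$

Indeed, Sec. III-A constructs such codes before it uses the boundedness of the metrics.

Conversely, such a code has expected distortion at most $D_j+(1+c)\epsilon$ under the metric $\min(d_j,c)$. So, for a rate pair in the region and any finite $c$, Proposition 1 supplies a pmf and functions satisfying (2)–(5) for the truncated metrics. On fixed alphabets, these choices form nonempty compact sets that shrink as $c$ grows. A common point satisfies (4) for $d_1,d_2$ by monotone convergence.

## V. When the Side Information May Be Absent

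Following [1] and [14], add to the indirect model a Node 3 that outputs $\hat X_3^n=h_3(M_1)$. Its expected distortion under a metric $d_3(x,y,z,\hat x_3)$ has target $D_3$.

**Proposition 3** (cf. [1, Proposition 3]). *For finite metrics, the region consists of the pairs with*

$$
R_1\ge I(Z;A,\hat X_3)+I(Z;U|A,\hat X_3,Y),\qquad R_2\ge I(Y;V|A,\hat X_3,Z,U)
$$

*for some pmf $p(x,z)p(a,u,\hat x_3|z)p(y|a,x,z)p(v|a,u,y,\hat x_3)$ and functions $f_1,f_2$ that meet the cost and distortion constraints of Proposition 2, together with $\mathrm E[d_3(X,Y,Z,\hat X_3)]\le D_3$. One may take $|\mathcal U|\le|\mathcal Z||\mathcal A||\hat{\mathcal X}_3|+3$ and $|\mathcal V|\le|\mathcal U||\mathcal Y|+1$.*

*Proof.* Eliminate $X$ by (6), and regard $A'=(A,\hat X_3)$ as the action. A three-node code is then a two-node code with actions $A'_i$ and one further constraint, on the mean of a function of $(Z_i,A'_i,Y_i)$. Conversely, the actions in the code of Sec. III-A depend on $M_1$ alone, so Node 3 can output their second components.

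The further constraint passes through the proof of Proposition 1 as the cost does. In Sec. III-A it adds one empirical average to the failure event. In Appendix A the random index turns it into its single-letter form, which is a closed condition. The alphabet reduction preserves it, because it preserves the law of $(Z,A',Y)$. ∎

The bound on $|\mathcal U|$ in [1, Proposition 3] is stated without the factor $|\hat{\mathcal X}_3|$. We do not prove that smaller bound.

## VI. Concluding Remarks

The converse uses only one property of the actions: each is determined by the message and the measurements already made. This is why adaptive actions need no separate treatment. Since the code of Sec. III-A is non-adaptive, the proof also recovers the conclusion of [1] that, for finite metrics, adapting to past measurements does not enlarge the region.

## Appendix A: Converse Proof for Proposition 1

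### 1) The Markov chain

Fix a code with rates $(R_1,R_2)$ that satisfies (1). Define

$$
T_i=(M_1,\,Y^i,\,X_{i+1}^n),\qquad 0\le i\le n .
$$

Node 1 knows $T_0=(M_1,X^n)$, and Node 2 ends with $T_n=(M_1,Y^n)$. To pass from $T_{i-1}$ to $T_i$, one reads $A_i$ and $X_i$ from $T_{i-1}$ and overwrites $X_i$ with a fresh sample from $p(\cdot|A_i,X_i)$. Hence $T_0 - T_1 - \cdots - T_n$ is a Markov chain.

Let $Q$ be uniform on $[1,n]$ and independent of everything else. Write $X,A,Y,\hat X_1,\hat X_2$ for the $Q$th symbols of the corresponding sequences, and put

$$
U=(Q,M_1,Y^{Q-1},X_{Q+1}^n),\qquad V=(U,M_2).
$$

Up to the order of their entries, $(U,X)=(Q,T_{Q-1})$ and $(U,Y)=(Q,T_Q)$. Therefore

$$
T_0 - (U,X) - (U,Y) - T_n . \tag{7}
$$

The symbol $X$ has pmf $p(x)$, the action $A$ is a function of $U$, and given $(U,X)$ the symbol $Y$ has pmf $p(\cdot|A,X)$. Since $V$ is a function of $(U,T_n)$, it is independent of $X$ given $(U,Y)$, by (7). So the joint pmf has the form (3).

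### 2) Rates

Since $U - (A,X) - Y$ and $A$ is a function of $U$,

$$
\begin{aligned}
I(X;A)+I(X;U|A,Y)&=I(X;A)+H(U|A,Y)-H(U|A,X)\\
&=H(X)-H(Y|A)+H(U,Y)-H(U,X).
\end{aligned}
$$

The last difference telescopes:

$$
n\,[H(U,Y)-H(U,X)]=\sum_{i=1}^n[H(T_i)-H(T_{i-1})]=H(M_1,Y^n)-nH(X).
$$

Also, $H(Y^n|M_1)\le\sum_i H(Y_i|A_i)\le nH(Y|A)$, because $A_i$ is a function of $(M_1,Y^{i-1})$. Hence

$$
n\,[I(X;A)+I(X;U|A,Y)]=H(M_1,Y^n)-nH(Y|A)\le H(M_1)\le nR_1 .
$$

For the reply, (7) gives $I(Y;V|A,X,U)=H(M_2|U,X)-H(M_2|U,Y)$. This telescopes too, and $H(M_2|T_n)=0$, so

$$
n\,I(Y;V|A,X,U)=\sum_{i=1}^n[H(M_2|T_{i-1})-H(M_2|T_i)]=H(M_2|T_0)\le nR_2 .
$$

### 3) Distortions and cost

The averages in (1) equal $\mathrm E[d_j(X,A,Y,\hat X_j)]$ and $\mathrm E[\Lambda(A)]$.

The estimate $\hat X_2$ is a function of $(U,T_n)$. By (7), it is independent of $(X,A,Y)$ given $(U,Y)$. Its conditional expected distortion given $(U,Y)=(u,y)$ is thus an average of those of constant estimates. Taking $f_2(u,y)$ to be the best constant does not increase the distortion.

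The estimate $\hat X_1$ is a function of $(V,T_0)$. By (7), $T_0$ is independent of $(Y,V)$ given $(U,X)$. Since $V$ contains $U$, it follows that $\hat X_1$ is independent of $(X,A,Y)$ given $(V,X)$. The best constant again defines $f_1(v,x)$.

Thus (2)–(4) hold, with slack $\epsilon$ in (4).

### 4) Cardinality bounds

**Lemma 2.** *Let $B$ and $W$ take values in finite sets $\mathcal B$ and $\mathcal W$, and let $\phi_1,\dots,\phi_k$ be real functions on the support of $W$, with $k\ge1$. Keeping $p(b|w)$ fixed, one can replace $p(w)$ by a pmf on at most $|\mathcal B|+k-1$ points of its support, so that $p(b)$ is unchanged and no $\mathrm E[\phi_j(W)]$ increases.*

*Proof.* If the support is larger, the $|\mathcal B|+k-1$ equations

$$
\sum_w\delta(w)p(b|w)=0\quad(b\in\mathcal B),\qquad \sum_w\delta(w)\phi_j(w)=0\quad(j<k)
$$

have a nonzero solution $\delta$ on the support. Choose its sign so that $\sum_w\delta(w)\phi_k(w)\le0$. Summing over $b$ gives $\sum_w\delta(w)=0$, so $\delta$ has a negative entry. Replace $p$ by $p+t\delta$, increase $t$ from $0$ until a mass vanishes, and repeat. ∎

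Take any pmf (3) and functions $f_1,f_2$ with finite expected distortions. Replacing $U$ by $(U,A)$, we may assume that $A$ is a function of $U$.

First reweight $U$, keeping $p(x,a,y,v|u)$ fixed. Use Lemma 2 with $B=(X,A)$ and four functions: $-H(X|A,Y,U=u)$, $I(Y;V|A,X,U=u)$, and the two expected distortions given $U=u$. The form (3) and the law of $(X,A,Y)$ are preserved. So no rate, distortion or cost increases, and $|\mathcal U|\le|\mathcal X||\mathcal A|+3$.

Next reweight $V$, keeping $p(x,a,u,y|v)=p(u,y|v)p(x,a|u,y)$ fixed. Use $B=(U,Y)$ and two functions: $-H(Y|A,X,U,V=v)$ and the expected distortion of $f_1$ given $V=v$. The form (3) and the law of $(X,A,U,Y)$ are preserved. Again nothing increases, and $|\mathcal V|\le|\mathcal U||\mathcal Y|+1$. This proves (5).

### 5) Removing the slack

Let $(R_1,R_2)\in\mathcal R$, and fix alphabets of the largest sizes allowed by (5). For $\epsilon>0$, consider the choices of $p(a,u|x)$, $p(v|a,u,y)$, $f_1$ and $f_2$ that satisfy (2) and (4) with slack $\epsilon$. By Parts 1–4, this set is nonempty. It is compact, because mutual information is continuous and the expectations in (4) are lower semicontinuous, even for infinite-valued metrics. The sets shrink as $\epsilon\downarrow0$, so they have a common point. Hence $(R_1,R_2)\in\mathcal R^*$. ∎
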